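# Euclidean and Bregman Steps in One ADMM: Failure on Convex Problems and the Exact Memory of a Linear Repair for Quadratic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent variant of the alternating direction method of multipliers (ADMM) takes a Euclidean step in one block and a Bregman step in the other, in order to weaken smoothness assumptions. We study what this mismatch costs. First, fix any non-Euclidean, strongly convex $C^2$ kernel on $\mathbb R^m$, $m\ge2$, and any ratio of the two penalties. We construct a convex problem on which the method has bounded nonconvergent sequences, however large the penalties are. The classical ADMM solves this problem.

Second, for a quadratic kernel the two subproblems are proximal steps in two metrics $P$ and $Q$. We consider all schemes that solve each subproblem once per iteration and otherwise apply fixed linear maps. The least state dimension of such a scheme that converges on every convex problem $\min f+g$ with a KKT pair is

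$$m+\min\left\{m-n_0,\ \left\lceil\frac{m-n_+}{2}\right\rceil,\ \left\lceil\frac{m-n_-}{2}\right\rceil\right\},$$

where $n_+,n_0,n_-$ count the positive, zero and negative eigenvalues of $Q-P$. We also classify the convergent schemes of state dimension $m$.

**Keywords**

Bregman ADMM, Douglas–Rachford Splitting, Minimal Lifting, Lower Bound, Inertia

## 1. Introduction

Our starting point is the two-block problem

$$\min\ f(x)+g(y)+H(x,y)\quad\text{s.t.}\quad Ax+y=b,\tag{1}$$

where $y,b\in\mathbb R^m$, $A$ is a matrix and $H$ is a smooth coupling term.

Guo, Han and Wu [2] analyzed the classical ADMM for nonconvex instances of (1) with Lipschitz $\nabla g$. For $H=0$, Tan and Guo [3] weakened the Lipschitz condition by putting a Bregman distance $D_h$ in the augmented Lagrangian. The paper [1] treats the coupled problem and uses $D_h$ for the second block only:

$$\begin{cases}
x_{k+1}=\arg\min_x\{f(x)+H(x,y_k)+\langle\lambda_k,Ax\rangle+\frac{\beta_1}{2}\|Ax+y_k-b\|^2\},\\
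y_{k+1}=\arg\min_y\{g(y)+H(x_{k+1},y)+\langle\lambda_k,y\rangle+\beta_2D_h(-y,Ax_{k+1}-b)\},\\
\lambda_{k+1}=\lambda_k+\beta_2\big(\nabla h(Ax_{k+1}-b)-\nabla h(-y_{k+1})\big).
\end{cases}\tag{2}$$

There $h$ is strongly convex and $\beta_1=L_h\beta_2$, where $L_h$ is a Lipschitz constant of $\nabla h$. Bounded sequences are shown to converge when, among other conditions, $g$ is smooth relative to $h$ and $\beta_2$ exceeds a threshold.

How much further can smoothness be relaxed? A natural test is the convex case with $H=0$, $A=I$ and $b=0$, where the classical ADMM needs neither smoothness nor a threshold [4]. Put $z=-y$ and rename $g(-\,\cdot)$ as $g$. The problem becomes

$$\min\ f(x)+g(z)\quad\text{s.t.}\quad x=z,\tag{3}$$

and (2) becomes

$$\begin{cases}
x_{k+1}=\arg\min_x\{f(x)+\langle\lambda_k,x\rangle+\frac{\beta_1}{2}\|x-z_k\|^2\},\\
z_{k+1}=\arg\min_z\{g(z)-\langle\lambda_k,z\rangle+\beta_2D_h(z,x_{k+1})\},\\
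\lambda_{k+1}=\lambda_k+\beta_2\big(\nabla h(x_{k+1})-\nabla h(z_{k+1})\big).
\end{cases}\tag{4}$$

For $m\ge2$, we show that (4) fails this test for every non-Euclidean, strongly convex $C^2$ kernel, even with $g\in C^1$ (Theorem 3.1).

One may then try to keep the two subproblems and change everything else. For quadratic $h$ they are proximal steps in the metrics $P=\beta_1I$ and $Q=\beta_2\nabla^2h$, and (4) needs to carry only $m$ numbers between iterations. We allow arbitrary fixed linear operations around one call of each subproblem. For any positive definite $P$ and $Q$, we prove that convergence on all convex problems (3) with a KKT pair requires exactly

$$r(P,Q)=\min\left\{m-n_0,\ \left\lceil\frac{m-n_+}{2}\right\rceil,\ \left\lceil\frac{m-n_-}{2}\right\rceil\right\}\tag{5}$$

additional numbers, where $(n_+,n_0,n_-)$ is the inertia of $Q-P$ (Theorem 3.3).

For a non-Euclidean quadratic kernel and the best constant $L_h$, the rule $\beta_1=L_h\beta_2$ is therefore a boundary case. At this value no such scheme works without additional memory. For every larger $\beta_1$ one does, and its update is unique up to a scalar step size (Theorem 3.2 and Remark 3.2).

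The study of memory, or lifting, in splitting methods is due to Ryu [5]. He proved that, for two maximal monotone operators in dimension at least two, Douglas–Rachford splitting is the only convergent scheme with scalar coefficients, one call of each resolvent and no lifting. The lower bounds of [6] [7] treat more operators and count copies of the underlying space.

The closest work is that of Nilsson, Åkerman and Giselsson [8]. They discovered that two different scalar step sizes are admissible for convex functions, and found the exact parameter range. Santamaria [9] studies their method with variable relaxation. Theorem 3.2 reduces to the range of [8] when all matrices are scalar, and the use of function values in our Lyapunov functions follows their idea.

For matrix metrics with $P-Q$ semidefinite, the preconditioned primal–dual method [10] and the state reduction of [11] give memory $m+\operatorname{rank}(P-Q)$. This is the first term of (5). To our knowledge, the other two terms and the matching lower bound are new.

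Section 2 fixes the notation and the class of schemes. Section 3 contains the example, the lower bound and the matching constructions. Section 4 concludes.

## 2. Preliminaries

From now on $f,g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex, and $P,Q$ are symmetric positive definite. We write $\|x\|_P^2=\langle x,Px\rangle$, denote the indicator function of a set $C$ by $\iota_C$, and put

$$J_f=(P+\partial f)^{-1},\qquad J_g=(Q+\partial g)^{-1}.$$

**Definition 2.1.** The Bregman distance of a differentiable convex kernel $h$ is $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. We call $h$ *Euclidean* if it is a multiple of $\|\cdot\|^2$ plus an affine function.

**Definition 2.2.** A *KKT pair* of (3) is a pair $(x,q)$ with $-q\in\partial f(x)$ and $q\in\partial g(x)$.

**Lemma 2.1.** [12] The function

$$\psi_P(a)=\max_x\{\langle a,x\rangle-f(x)-\tfrac12\|x\|_P^2\}$$

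is differentiable. Its gradient $(P+\partial f)^{-1}$ is $\|P^{-1}\|$-Lipschitz, and

$$0\le\psi_P(a')-\psi_P(a)-\langle\nabla\psi_P(a),a'-a\rangle\le\tfrac12\|a'-a\|_{P^{-1}}^2.\tag{6}$$

In particular, if $f\ge0=f(0)$, then $0\le\psi_P(a)\le\frac12\|a\|^2_{P^{-1}}$.

**Lemma 2.2.** ([13] simultaneous diagonalization) There are a basis $e_1,\dots,e_m$ of $\mathbb R^m$ and numbers $\gamma_i>0$ such that

$$P=\sum_ie_ie_i^T,\qquad Q=\sum_i\gamma_ie_ie_i^T.$$

The numbers of indices with $\gamma_i>1$, $\gamma_i=1$ and $\gamma_i<1$ are $n_+$, $n_0$ and $n_-$.

The next definition is that of [5], with matrix coefficients and an arbitrary state dimension.

**Definition 2.3.** A *linear $(P,Q)$-scheme with memory $N$* is an iteration on $s_k\in\mathbb R^N$ of the form

$$x_k=J_f(C_1s_k),\qquad z_k=J_g(C_2s_k+C_3x_k),\qquad s_{k+1}=s_k+\Delta(s_k,x_k,z_k),\tag{7}$$

with output $O(s_k,x_k,z_k)$, or of the same form with $(f,P)$ and $(g,Q)$ exchanged. The maps $C_1,C_2,C_3,\Delta,O$ are linear. They may depend on $P$ and $Q$, but not on $f$, $g$ or $k$.

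The scheme is *convergent* if, for all $f,g$ having a KKT pair and all $s_0$, the sequence $s_k$ converges and the output tends to a minimizer of $f+g$.

**Remark 2.1.** Let $h$ be quadratic, $P=\beta_1I$ and $Q=\beta_2\nabla^2h$. In terms of $s_k=\lambda_k+Qz_k$, iteration (4) reads, for $k\ge1$,

$$z_k=J_g(s_k),\qquad x_{k+1}=J_f((P+Q)z_k-s_k),\qquad s_{k+1}=s_k+Q(x_{k+1}-z_k).\tag{8}$$

It is thus a linear $(P,Q)$-scheme with memory $m$.

## 3. Convergence Analysis

We begin with iteration (4) itself and a general kernel.

**Theorem 3.1.** *Let $m\ge2$, let $h\in C^2(\mathbb R^m)$ be strongly convex and not Euclidean, and let $\kappa>0$. There are $z^*\in\mathbb R^m$, unit vectors $u,v$ and $\delta>0$ such that the following holds for*

$$f=\iota_{\{z^*+tu\,:\,|t|\le\delta\}},\qquad g(z)=\tfrac23|\langle v,z-z^*\rangle|^{3/2}.$$

*The unique KKT pair is $(z^*,0)$. Whenever $0<\beta_2\le\kappa\beta_1$, every sequence $w_k=(x_k,z_k,\lambda_k)$ generated by (4) is bounded, and it converges only if $w_2=(z^*,z^*,0)$. If $\lambda_0=0$ and $\langle u,z_0-z^*\rangle\ne0$, it does not converge.*

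**Proof.** Suppose that $\nabla^2h(z)=\gamma(z)I$ for all $z$. Then each $\partial_ih$ depends only on the $i$-th coordinate, and hence so does $\gamma$. As $m\ge2$, $\gamma$ is constant and $h$ is Euclidean. So there is a point $z^*$ at which $G=\nabla^2h(z^*)$ is not scalar. Translate so that $z^*=0$.

Choose a unit vector $v$ that is not an eigenvector of $G$, and put $\gamma=1/\langle v,G^{-1}v\rangle$. Then $\gamma G^{-1}v=v-\alpha e$ for some $\alpha>0$ and some unit vector $e\perp v$. Take $\varphi\in(0,\pi/2)$ so small that

$$d:=\cos\varphi\,(\cos\varphi+\alpha\sin\varphi)>1,\qquad\kappa\gamma\sin^2\varphi<4,$$

and set $u=\cos\varphi\,e+\sin\varphi\,v$.

Let $\pi(t)$ minimize $D_h(\cdot,tu)$ over $v^\perp$. It is the unique point of $v^\perp$ with $\nabla h(\pi(t))-\nabla h(tu)\in\mathbb Rv$. We have $\pi(0)=0$, and the implicit function theorem gives

$$\pi'(0)=u-\gamma\sin\varphi\,G^{-1}v=(\cos\varphi+\alpha\sin\varphi)e.$$

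Thus $\langle u,\pi'(0)\rangle=d$. Fix $\delta$ such that

$$\langle u,\pi(t)\rangle\ne0\quad\text{for }0<|t|\le\delta.\tag{9}$$

Since $\langle u,v\rangle\neq0$, the origin is the only minimizer of $f+g$, and $(0,0)$ is the only KKT pair.

For $k\ge1$ we can write $x_k=t_ku$ and $\lambda_k=\nabla g(z_k)=\ell_kv$. For $k\geq2$, the pair $(z_k,\ell_k)$ is the unique solution of

$$\beta_2\big(\nabla h(t_ku)-\nabla h(z_k)\big)=(\ell_k-\ell_{k-1})v,\qquad\langle v,z_k\rangle=\ell_k|\ell_k|.\tag{10}$$

Moreover, $t_{k+1}$ is the projection of $\langle u,z_k\rangle-\ell_k\sin\varphi/\beta_1$ onto $[-\delta,\delta]$.

By monotonicity of $\nabla h$,

$$(\ell_k-\ell_{k-1})(t_k\sin\varphi-\ell_k|\ell_k|)\ge0.$$

Hence $|\ell_k|\le\max\{\sqrt\delta,|\ell_{k-1}|\}$. Strong convexity and (10) then bound $z_k$, so $w_k$ is bounded.

Suppose that $w_k$ converges. Passing to the limit in the optimality conditions shows that the limit is $0$. By (10) and the implicit function theorem, the map $(t_k,\ell_{k-1})\mapsto(t_{k+1},\ell_k)$ is $C^1$ near the origin. To first order, $z_k=t_k\pi'(0)$ and $\ell_k=\ell_{k-1}+\beta_2\gamma t_k\sin\varphi$. The Jacobian at the origin is therefore

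$$\begin{pmatrix}d-\omega&-\sin\varphi/\beta_1\\ \beta_2\gamma\sin\varphi&1\end{pmatrix},\qquad\omega=\frac{\beta_2}{\beta_1}\gamma\sin^2\varphi\in(0,4).$$

Its characteristic polynomial $\zeta^2-(1+d-\omega)\zeta+d$ is positive at $\pm1$, and $d>1$. So both eigenvalues have modulus greater than one. The origin is repelling, and an orbit that tends to it must reach it. Thus $w_k=0$ for all large $k$.

Now let $k\geq1$, $w_{k+1}=0$ and $\lambda_{k-1}\in\mathbb Rv$. The multiplier update gives $\lambda_k=0$, and the $x$-step gives $\langle u,z_k\rangle=0$. Relation (10) holds with $\ell_k=0$, so $z_k=\pi(t_k)$. By (9), $t_k=0$, and hence $w_k=0$.

Backward induction yields $w_2=0$. If $\lambda_0=0$, it also yields $w_1=0$, which forces $\langle u,z_0\rangle=0$. ∎

**Remark 3.1.** This $g$ is $C^1$, but it is not smooth relative to $h$, so the theorem is consistent with [1]. For fixed penalties, the same proof works for $g(z)=\frac L2\langle v,z-z^*\rangle^2$ with $L$ large. The second equation of (10) becomes $\langle v,z_k\rangle=\ell_k/L$, the bound $\sqrt\delta$ becomes $L\delta$, and the Jacobian tends to the one above as $L\to\infty$. Thus a penalty threshold is unavoidable even for convex quadratic $g$.

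We now turn to necessary conditions on arbitrary linear schemes. Since (5) is symmetric in $P$ and $Q$, it suffices to treat the order displayed in (7).

**Assumption 3.1.** The scheme (7) is convergent, and no convergent scheme of the form (7) has smaller memory.

For an arbitrary triple $(s,x,z)\in\mathbb R^{N+2m}$, put

$$p=C_1s-Px,\qquad q=C_2s+C_3x-Qz.$$

The scheme computes $x$ and $z$ from $s$ exactly when $p\in\partial f(x)$ and $q\in\partial g(z)$. The first part of the next lemma adapts an argument of [5].

**Lemma 3.1.** *Let Assumption 3.1 hold.*

1) *On $\ker\Delta$ we have $x=z=O(s,x,z)$ and $p+q=0$.*

2) *The map $(s,x,z)\mapsto(x,q)$ is a bijection from $\ker\Delta$ onto $\mathbb R^{2m}$.*

**Proof.** 1) Let $\Delta(s,x,z)=0$ and $o=O(s,x,z)$. For $t,t'>0$ take

$$f=\langle p,\cdot\rangle+\tfrac t2\|\cdot-x\|^2,\qquad g=\langle q,\cdot\rangle+\tfrac{t'}2\|\cdot-z\|^2.$$

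The sequence started at $s$ is constant, so $o$ minimizes $f+g$. Hence $p+q+t(o-x)+t'(o-z)=0$ for all $t,t'>0$, which gives the claim.

2) Given $(x,q)$, take $f=-\langle q,\cdot\rangle+\frac12\|\cdot-x\|^2$ and $g=\langle q,\cdot\rangle+\frac12\|\cdot-x\|^2$. The limit of any run lies in $\ker\Delta$. By 1), it is mapped to the unique KKT pair $(x,q)$. So the map is onto.

Its kernel consists of the triples $(s,0,0)$ with $s$ in

$$\mathcal N=\{s:C_1s=C_2s=0,\ \Delta(s,0,0)=0\}.$$

By 1), $O$ vanishes on these triples too. The scheme therefore induces a convergent scheme on $\mathbb R^N/\mathcal N$, and minimality gives $\mathcal N=\{0\}$. ∎

Let $\Sigma(x,q)\in\mathbb R^N$ be the $s$-component of the inverse of this bijection. By part 1), there is a linear map $\Gamma:\mathbb R^N\to\mathbb R^{2m}$ with

$$(p+q,\ z-x)=-\Gamma\Delta(s,x,z)\quad\text{for all }(s,x,z).\tag{11}$$

The lower bound comes from the matrix

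$$K=\Gamma\Sigma=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad K_{ij}\in\mathbb R^{m\times m}.$$

The two metrics enter through the inclusions

$$\ker\Sigma\subseteq\{(x,Px):x\in\mathbb R^m\},\qquad\ker\Gamma^T\subseteq\{(y,Qy):y\in\mathbb R^m\}.\tag{12}$$

For the first, $s=0$ gives $q=-p=Px$. For the second, pair (11) with $(y,y')\in\ker\Gamma^T$ and take $s=0$, $x=0$. This gives $\langle y'-Qy,z\rangle=0$ for all $z$.

Both kernels have dimension at least $2m-N$. In particular, $N\ge m$.

Next we test the scheme on feasibility problems for two subspaces.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $U,V\subseteq\mathbb R^m$ be nonzero orthogonal subspaces. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2m}$ onto $\mathcal W=U\times V$, and put $M=\Pi K|_{\mathcal W}$. For a linear map $B:U\to V$, define $\mathcal B(u,v)=(B^Tv,-Bu)$. Then $M$ is invertible, and every eigenvalue of $M^{-1}\mathcal B$ has zero real part.*

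**Proof.** For $\varepsilon\in\mathbb R$ take

$$f=\iota_{\{u+\varepsilon Bu\,:\,u\in U\}},\qquad g=\iota_{V^\perp}.$$

One step of the scheme is a linear map $s\mapsto T_\varepsilon s$. It depends continuously on $\varepsilon$, and its powers converge.

Let $\Pi_U,\Pi_V$ be the orthogonal projections onto $U,V$. The values computed from any $s$ satisfy

$$\Pi_Vx=\varepsilon B\Pi_Ux,\qquad\Pi_Up=-\varepsilon B^T\Pi_Vp,\qquad\Pi_Vz=0,\qquad\Pi_Uq=0.$$

Put $\Omega_\varepsilon s=(\Pi_Ux,-\Pi_Vp)$, which is also continuous in $\varepsilon$. Projecting (11) onto $\mathcal W$, we obtain

$$\Pi\Gamma(T_\varepsilon-I)=-\varepsilon\mathcal B\,\Omega_\varepsilon.\tag{13}$$

For $\varepsilon=0$ the set of KKT pairs is $\mathcal W$. By Lemma 3.1, $\ker(T_0-I)=\Sigma\mathcal W$ and $\Omega_0\Sigma=I$ on $\mathcal W$. Since the powers of $T_0$ converge,

$$\mathbb R^N=\Sigma\mathcal W\oplus\operatorname{ran}(T_0-I).$$

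By (13), $\Pi\Gamma$ vanishes on the second summand. It also maps onto $\mathcal W$. Indeed, a vector of $\mathcal W$ orthogonal to its range lies in $\ker\Gamma^T$. By (12) it has the form $(y,Qy)$ with $y\perp Qy$, so it is zero. Therefore $M=\Pi\Gamma\Sigma|_{\mathcal W}$ is invertible.

For small $|\varepsilon|$, let $\Theta_\varepsilon$ be the spectral projection of $T_\varepsilon$ associated with a small circle around $1$. It is continuous in $\varepsilon$ and has constant rank [14]. Hence $\Sigma_\varepsilon=\Theta_\varepsilon\Sigma|_{\mathcal W}$ is a bijection onto $\operatorname{ran}\Theta_\varepsilon$ and tends to $\Sigma|_{\mathcal W}$.

Define $Z_\varepsilon$ by $T_\varepsilon\Sigma_\varepsilon=\Sigma_\varepsilon Z_\varepsilon$. From (13),

$$\frac{Z_\varepsilon-I}{\varepsilon}=-(\Pi\Gamma\Sigma_\varepsilon)^{-1}\mathcal B\,\Omega_\varepsilon\Sigma_\varepsilon\longrightarrow-M^{-1}\mathcal B.$$

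For each eigenvalue $\sigma$ of $M^{-1}\mathcal B$, the map $T_\varepsilon$ thus has an eigenvalue $1-\varepsilon\sigma+o(\varepsilon)$. Its modulus is at most one for both signs of $\varepsilon$, so $\operatorname{Re}\sigma=0$. ∎

**Lemma 3.3.** *Let Assumption 3.1 hold and $m\ge2$.*

1) *There is $c\in\mathbb R$ with $K_{12}-K_{21}^T=cI$.*

2) *The quadratic form $v\mapsto\langle v,K_{22}v\rangle$ is positive definite or negative definite.*

3) *If $m\ge4$, then $K_{11}$ and $K_{22}$ are symmetric.*

**Proof.** Apply Lemma 3.2 to the lines spanned by orthonormal vectors $u,v$, with

$$M=\begin{pmatrix}u^TK_{11}u&u^TK_{12}v\\v^TK_{21}u&v^TK_{22}v\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The real invertible matrix $M^{-1}\mathcal B$ has imaginary eigenvalues, so it has trace zero and positive determinant. This says that $M$ is symmetric and definite.

Symmetry gives $u^T(K_{12}-K_{21}^T)v=0$ whenever $u\perp v$. Every nonzero vector is then an eigenvector of $K_{12}-K_{21}^T$, which proves 1). Definiteness gives

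$$\langle w,Kw\rangle\ne0\quad\text{for all nonzero }w=(u,v)\text{ with }u\perp v.\tag{14}$$

Taking $u=0$ and using the connectedness of $\mathbb R^m\setminus\{0\}$ proves 2).

For 3), let $U,V$ be orthogonal planes. By (14), the symmetric part of the $4\times4$ matrix $M$ is definite. Apply one congruence to $M$ and to all the matrices $\mathcal B$, and change the sign of $M$ if necessary. This preserves the conclusion of Lemma 3.2, so we may assume that $M-I$ is skew-symmetric.

Identify $\mathbb R^4$ with the quaternions. The skew-symmetric maps are exactly $\mathsf L_a+\mathsf R_b$, where $\mathsf L_a$ and $\mathsf R_b$ are left and right multiplication by purely imaginary quaternions. Write $M=I+\mathsf L_a+\mathsf R_b$. The matrices $\mathcal B$ form a four-dimensional subspace of this six-dimensional space. Hence one of them equals $\mathsf L_j$ with $j\ne0$.

Suppose that $b\ne0$. Since $\mathsf R_b$ is real and $\mathsf R_b^2=-|b|^2I$, its eigenspace $\mathcal E\subset\mathbb C^4$ for the eigenvalue $\mathrm i|b|$ has dimension two. This space is invariant under left multiplications.

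Every imaginary quaternion is a commutator, so $\mathsf L_a|_{\mathcal E}$ has trace zero. Its square is $-|a|^2I$, so its determinant is $|a|^2$. The same applies to $\mathsf L_j$. Consequently,

$$\det\big(M^{-1}\mathsf L_j|_{\mathcal E}\big)=\frac{|j|^2}{(1+\mathrm i|b|)^2+|a|^2}\notin\mathbb R.$$

By Lemma 3.2, this determinant is a product of two imaginary numbers, which is a contradiction.

Thus $b=0$. Exchanging left and right gives $a=0$, so $M$ is symmetric. When $m\ge4$, every plane can serve as $U$ or as $V$, and 3) follows. ∎

**Lemma 3.4.** *Let Assumption 3.1 hold and $m\ge4$. Then $N\ge m+r(P,Q)$.*

**Proof.** Put $\mathcal X=\ker\Sigma$ and $\mathcal Y=\ker\Gamma^T$. We distinguish two cases according to the constant $c$ of Lemma 3.3.

1) Let $c=0$. Then $K$ is symmetric, so $\mathcal X+\mathcal Y\subseteq\ker K$. Sylvester's inequality $\operatorname{rank}K\ge\operatorname{rank}\Gamma+\operatorname{rank}\Sigma-N$ gives

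$$\dim(\mathcal X+\mathcal Y)\le\dim\mathcal X+\dim\mathcal Y+N-2m.$$

Together with (12), this yields $2m-N\le\dim(\mathcal X\cap\mathcal Y)\le n_0$. Hence $N\ge m+(m-n_0)$.

2) Let $c\ne0$. By (12), $\mathcal X$ and $\mathcal Y$ are the graphs of $P$ and $Q$ over subspaces $X,Y\subseteq\mathbb R^m$, each of dimension at least $2m-N$. For $x\in X\cap Y$, the second block rows of $K(x,Px)=0$ and $K^T(x,Qx)=0$ read

$$K_{21}x+K_{22}Px=0,\qquad K_{12}^Tx+K_{22}Qx=0.$$

Subtracting gives $(Q-P)x=-cK_{22}^{-1}x$. Since $K_{22}$ is definite, $Q-P$ is definite on $X\cap Y$. Therefore

$$3m-2N\le\dim(X\cap Y)\le\max\{n_+,n_-\},$$

that is, $N\ge m+\lceil(m-\max\{n_+,n_-\})/2\rceil$. ∎

All our constructions share one form. The state is $s=(a,v)\in\mathbb R^m\times\mathbb R^r$, the output is $x$, and one step is

$$\begin{aligned}
x&=J_f(a),&\eta&=(v-Ex)/\varepsilon,\\
z&=J_g\big((P+Q)x-a+F^T\eta\big),\qquad&\rho&=z-x,\qquad s^+=s+\tau d.
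\end{aligned}\tag{15}$$

Here $E,F\in\mathbb R^{r\times m}$ and $\varepsilon,\tau>0$ are fixed, and $d$ is a fixed linear function of $(\rho,\eta)$. If $r=0$, then $v$ and $\eta$ are absent. The subgradients in (15) satisfy $p=a-Px$ and $p+q=F^T\eta-Q\rho$.

Call $(f,g)$ *normalized* if $f,g\ge0$ and $f(0)=g(0)=0$. In that case

$$0\le\langle x,p\rangle+\langle z,q\rangle=\langle z,p+q\rangle-\langle\rho,p\rangle,$$

which rearranges to

$$\langle a,\rho\rangle+\langle x,(Q-P)\rho-F^T\eta\rangle\le\langle F\rho,\eta\rangle-\|\rho\|_Q^2.\tag{16}$$

**Lemma 3.5.** *Suppose that for each normalized pair there are $\alpha>0$ and a continuous function $\mathcal V$ with $\mathcal V(0)=0$ such that, for all $s$,*

$$\mathcal V(s)\ge\alpha\|s\|^2,\qquad\mathcal V(s^+)\le\mathcal V(s)-\alpha(\|\rho\|^2+\|\eta\|^2).$$

*Then (15) is convergent.*

**Proof.** Let $(x^*,q^*)$ be a KKT pair of arbitrary $f,g$, and put $s^*=(Px^*-q^*,Ex^*)$. Then $s_k-s^*$ is a run of (15), with the same $\rho_k$ and $\eta_k$, for the normalized pair

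$$f(x^*+\cdot)+\langle q^*,\cdot\rangle-f(x^*),\qquad g(x^*+\cdot)-\langle q^*,\cdot\rangle-g(x^*).$$

Hence $s_k$ is bounded and $(\rho_k,\eta_k)\to0$.

At a cluster point $\bar s$ we have $\rho=0$, $\eta=0$ and $p+q=0$. So $\bar s$ is itself the state $s^*$ of some KKT pair. For the function $\mathcal V$ of that pair, $\mathcal V(s_k-\bar s)$ is nonincreasing and tends to zero along a subsequence. Thus $s_k\to\bar s$, and $x_k$ tends to a minimizer. ∎

We can now describe all convergent schemes that use no more memory than ADMM.

**Theorem 3.2.** *A scheme (7) with memory $m$ is convergent if and only if, after an invertible linear change of the state, it reads*

$$x_k=J_f(s_k),\qquad z_k=J_g((P+Q)x_k-s_k),\qquad s_{k+1}=s_k+R(z_k-x_k),\tag{17}$$

*its output satisfies $O(s,x,x)=x$, and*

$$R=R^T,\qquad0\prec R\prec2P,\qquad R\prec2Q,\qquad P-Q=cR\ \text{ for some }c\in\mathbb R.\tag{18}$$

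*Such a scheme exists if and only if $P=Q$, $P\prec Q$ or $Q\prec P$.*

**Proof.** Let the scheme be convergent. Since the least memory is at least $m$, Assumption 3.1 holds. The identity $C_1\Sigma(x,q)=Px-q$ shows that $C_1$ is invertible, so we may take $C_1=I$.

By dimension, the second inclusion in (12) is an equality. Hence $\Gamma s=(QSs,-Ss)$ for an invertible matrix $S$. Now (11) gives $\Delta=S^{-1}(z-x)$ and $p+q=-Q(z-x)$. This is (17) with $R=S^{-1}$, and the condition on $O$ follows from Lemma 3.1.

We have $K_{12}=-QS$, $K_{21}=-SP$ and $K_{22}=S$. By Lemma 3.3, $PS^T-QS=cI$ and the quadratic form of $S$ is definite. Both facts are trivial when $m=1$. With $e_i$ from Lemma 2.2 and $\sigma_{ij}=e_i^TSe_j$, we get

$$\sigma_{ji}-\gamma_i\sigma_{ij}=c\,\delta_{ij},$$

where the $\sigma_{ii}$ are nonzero and have a common sign.

If $c=0$, then all $\gamma_i=1$ and $S$ is symmetric. If $c\ne0$, then all $\gamma_i$ lie strictly on one side of $1$. For $i\ne j$ we then have $\sigma_{ij}=\gamma_i\gamma_j\sigma_{ij}$, so $\sigma_{ij}=0$. In both cases $R$ is symmetric and $P-Q=cR$.

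The pairs $(f,g)=(0,\iota_{\{0\}})$ and $(\iota_{\{0\}},0)$ give the iteration matrices $I-RP^{-1}$ and $I-RQ^{-1}$. Their powers converge and $R$ is invertible, which gives the inequalities in (18).

Conversely, assume (18). Scheme (17) is (15) with $r=0$. For a normalized pair put

$$\mathcal V(s)=\tfrac12\|s\|_{R^{-1}}^2-c\,\psi_P(s).$$

By (16), $\langle\nabla\mathcal V(s),R\rho\rangle\le-\|\rho\|_Q^2$.

If $c\ge0$, Lemma 2.1 gives

$$\mathcal V(s)\ge\tfrac12\langle s,(R^{-1}-cP^{-1})s\rangle,\qquad\mathcal V(s^+)-\mathcal V(s)\le-\langle\rho,(Q-\tfrac12R)\rho\rangle.$$

Both matrices are positive definite, because $cR\prec P$ and $R\prec2Q$.

If $c<0$, it gives

$$\mathcal V(s)\ge\tfrac12\|s\|_{R^{-1}}^2,\qquad\mathcal V(s^+)-\mathcal V(s)\le-\langle\rho,(Q-\tfrac12R+\tfrac c2RP^{-1}R)\rho\rangle.$$

Apply a congruence that makes $P=I$ and $R$ diagonal. The last matrix becomes the diagonal matrix $Q(I-\frac12R)\succ0$. Lemma 3.5 applies in both cases.

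Finally, (18) forces $P-Q$ to be zero or definite. In those cases it is satisfied by $R=P$ or by a small multiple of $P-Q$, respectively. ∎

**Lemma 3.6.** *There is a convergent scheme (15) with $r=m-n_0$, and there is one with $r=\lceil(m-n_+)/2\rceil$.*

**Proof.** We verify the hypotheses of Lemma 3.5 for a normalized pair, using the notation of Lemma 2.2.

1) Let $E=F$ have the rows $|\gamma_i-1|^{1/2}e_i^T$ for $\gamma_i\ne1$. Let $\Xi$ be the diagonal matrix of the corresponding signs of $\gamma_i-1$, so that $Q-P=E^T\Xi E$. Take

$$\varepsilon=1,\qquad d=(\rho,\ \Xi E\rho-\eta).$$

Since $v=Ex+\eta$, inequality (16) gives

$$\begin{aligned}
\langle s,d\rangle&\le-\|\eta\|^2+\langle\eta,(I+\Xi)E\rho\rangle-\|\rho\|_Q^2\\
&=-\big\|\eta-\tfrac12(I+\Xi)E\rho\big\|^2-\sum_i\min\{1,\gamma_i\}\langle e_i,\rho\rangle^2.
\end{aligned}$$

This is a negative definite form in $(\rho,\eta)$. So $\mathcal V=\frac12\|s\|^2$ works for a small $\tau$ that depends only on $P$ and $Q$.

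2) Split the $m-n_+$ indices with $\gamma_i\le1$ into two groups, each of size at most $r$. Let $E$ have the rows $(1-\gamma_i/2)^{1/2}e_i^T$ for the first group, and let $F$ have the rows $e_i^T$ for the second. Add zero rows if needed. Then

$$\hat P=P-E^TE\succ0,\qquad W=Q-P+E^TE+F^TF\succ0.$$

The idea is to use $v$ twice. It approximates $Ex$, which in effect lowers $P$ to $\hat P$. Its small error $\varepsilon\eta$ carries a second correction, which in effect raises $Q$ to $Q+F^TF$.

Introduce the invertible change of variables

$$\hat a=a-E^Tv,\qquad\hat v=v+(E-F)W^{-1}\hat a,$$

and put

$$\xi=\eta+F\rho,\qquad d_1=W\rho+(E-F)^T\xi,\qquad d_2=-\xi/\varepsilon-(E-F)W^{-1}d_1.$$

We take $d=(d_1+E^Td_2,\ d_2)$. In the variables $(\hat a,\hat v)$, this direction is $(d_1,-\xi/\varepsilon)$.

We first rewrite the left side of (16). We have

$$(Q-P)\rho-F^T\eta=d_1-E^T(\xi+E\rho),\qquad Ex=v-\varepsilon\eta,\qquad a=\hat a+E^Tv.$$

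So the left side equals

$$\langle\hat a,\rho\rangle+\langle x,d_1\rangle-\langle v,\xi\rangle+\varepsilon\langle\eta,\xi+E\rho\rangle.$$

Substituting $\rho=W^{-1}(d_1-(E-F)^T\xi)$ in the first term, we obtain

$$\langle x+W^{-1}\hat a,d_1\rangle-\langle\hat v,\xi\rangle\le\langle F\rho,\eta\rangle-\|\rho\|_Q^2-\varepsilon\langle\eta,\xi+E\rho\rangle.\tag{19}$$

Define

$$\mathcal V(s)=\tfrac12\|\hat a\|_{W^{-1}}^2+\tfrac\varepsilon2\|\hat v\|^2+\psi_{\hat P}(\hat a)+\Big[\psi_{\hat P}(\hat a)+\tfrac12\|v\|^2-\psi_P(a)\Big].$$

The bracket is nonnegative, because for every $y\in\mathbb R^m$

$$\langle a,y\rangle-\tfrac12\|y\|_P^2=\langle\hat a,y\rangle-\tfrac12\|y\|_{\hat P}^2+\tfrac12\|v\|^2-\tfrac12\|v-Ey\|^2.$$

Also $\psi_{\hat P}\ge0$. Thus $\mathcal V$ dominates a positive definite quadratic form, and $\mathcal V(0)=0$.

Let $\hat x=\nabla\psi_{\hat P}(\hat a)$. Since $\hat Px+p=\hat a+\varepsilon E^T\eta$, Lemma 2.1 gives

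$$\|\hat x-x\|\le\varepsilon\|\hat P^{-1}\|\,\|E^T\eta\|.\tag{20}$$

Differentiating $\mathcal V$, we find

$$\langle\nabla\mathcal V(s),d\rangle=\langle x+W^{-1}\hat a,d_1\rangle-\langle\hat v,\xi\rangle+2\langle\hat x-x,d_1\rangle+\varepsilon\langle\eta,d_2\rangle,$$

where

$$\varepsilon\langle\eta,d_2\rangle=-\|\eta\|^2-\langle F\rho,\eta\rangle-\varepsilon\langle\eta,(E-F)W^{-1}d_1\rangle.$$

The vectors $\xi$ and $d_1$ are linear in $(\rho,\eta)$, with coefficients independent of $\varepsilon$. Hence (19) and (20) yield

$$\langle\nabla\mathcal V(s),d\rangle\le-\|\rho\|_Q^2-\|\eta\|^2+C\varepsilon(\|\rho\|^2+\|\eta\|^2),$$

with $C$ independent of $\varepsilon$, $f$ and $g$.

Fix $\varepsilon$ so that the right side is negative definite. By Lemma 2.1, $\nabla\mathcal V$ has a Lipschitz constant $C'$ independent of $f$ and $g$. Therefore

$$\mathcal V(s+\tau d)\le\mathcal V(s)+\tau\langle\nabla\mathcal V(s),d\rangle+\tfrac12C'\tau^2\|d\|^2.$$

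As $d$ is linear in $(\rho,\eta)$, one small $\tau$ gives the required decrease for all normalized pairs. ∎

The main result follows.

**Theorem 3.3.** *For every $m\ge1$ and all symmetric positive definite $P,Q\in\mathbb R^{m\times m}$, the least memory of a convergent linear $(P,Q)$-scheme is $m+r(P,Q)$, with $r(P,Q)$ given by (5).*

**Proof.** Lemma 3.6 attains the first two terms of (5). Exchanging $(f,P)$ and $(g,Q)$ attains the third.

For $m\ge4$, the lower bound is Lemma 3.4. For $m\le3$ we have $r(P,Q)\le1$, with equality exactly when $Q-P$ is neither zero nor definite. The lower bound then follows from $N\ge m$ and Theorem 3.2. ∎

**Remark 3.2.** Return to (4) with a non-Euclidean quadratic kernel. Let $\mu_h<L_h$ be the extreme eigenvalues of $\nabla^2h$, and let $j$ be the multiplicity of $L_h$.

1) If $\mu_h\beta_2\le\beta_1\le L_h\beta_2$, no linear scheme with memory $m$ is convergent. At the value $\beta_1=L_h\beta_2$ of [1], exactly $\min\{m-j,\lceil j/2\rceil\}$ additional numbers are needed.

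2) If $\beta_1>L_h\beta_2$, the matrices satisfying (18) are

$$R=\theta(\beta_1I-\beta_2\nabla^2h),\qquad0<\theta<\frac{2\mu_h\beta_2}{\beta_1-\mu_h\beta_2}.$$

By (8), the repair consists of replacing $\lambda_k$ in the last two lines of (4) by

$$\lambda_k+(R-\beta_2\nabla^2h)(x_{k+1}-z_k).$$

The resulting method converges on every convex problem (3) with a KKT pair, without any smoothness assumption.

**Remark 3.3.** For an integer $k$, the inequality $r(P,Q)\ge k$ means that $n_0\le m-k$ and $n_\pm\le m-2k+1$. These bounds are compatible with $n_++n_0+n_-=m$ exactly when $5k\le2m+2$. The worst case of the least memory over all pairs of metrics is therefore $\lfloor(7m+2)/5\rfloor$.

## 4. Conclusions

In dimension at least two, the relative smoothness assumption of [1] cannot be dropped for any non-Euclidean, strongly convex $C^2$ kernel, even on uncoupled convex problems. For quadratic kernels, the inertia of the difference of the two metrics determines exactly how much memory a linear repair needs, with one call of each subproblem per iteration.

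The negative results apply to any class of problems (1) that contains the convex problems (3). Our positive results are limited to (3). The schemes of Lemma 3.6 use small steps and serve to show that the lower bound is attained; we make no claim about their speed. The least memory for nonquadratic kernels or nonlinear updates, and the behavior of the repair in Remark 3.2 on coupled nonconvex problems, are not settled here.
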